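# Polynomial-Time Constant-Factor Scheduling of Range, Bearing and Related Sensors for Log-Concave Processes in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the open-loop scheduling of nonlinear sensors to minimize the conditional entropy of a state trajectory. Known greedy guarantees presuppose that this entropy can be evaluated, while the efficient evaluation methods approximate the sensors. We give a randomized polynomial-time algorithm that attains a constant fraction of the optimal mutual information of the *exact* model, up to an inverse-polynomial additive error.

The process may be any log-concave process with a computable density, and in particular any Gaussian process. The noises are independent and Gaussian. Each reading has finite variance and depends on boundedly many linear functionals of the state. It may be a range, a log-range, a bearing, a pinhole image coordinate of a point in front of the camera, a monotone function of one functional, or a polynomial of bounded degree. It may also be any fixed function analytic near a compact convex set that contains its argument.

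The constant is small, and depends on the number of functionals, the degree and the analytic functions used. It does not depend on the horizon, the state dimension, the number of sensors, the prior or the noise levels. The proof shows that the information in these measurements equals, up to constant factors, a quantity computed by a simulated filter whose posterior is always log-concave.

## I. Introduction

Cooperative localization, multi-target tracking and mapping draw on more radios and cameras than can be used at once. Choosing among them is difficult for three reasons:

- the unknown is a whole trajectory, whose dimension grows with the horizon and with the number of objects;
- the sensors are nonlinear and often singular or discontinuous, so the posterior can have exponentially many modes;
- the information collected can grow linearly with the horizon, whereas distribution-free estimators certify only logarithmically many nats in their sample size [11].

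We therefore ask: "Can a provably good schedule be found without solving the nonlinear estimation problem?"

**Problem 1 (informal).** Given a process and $m$ nonlinear sensors, choose $s_k$ sensors for each time $k=1,\dots,K$ so that the trajectory has the least entropy given the measurements.

Earlier work falls into two groups. The first uses submodularity. Tzoumas, Atanasov, Jadbabaie and Pappas [1] show that a greedy pass through time obtains half of the optimal entropy reduction for general processes and sensors; see also [2], [3]. The factor improves to $1-1/e$ by [4]. These guarantees count evaluations of the entropy. Such evaluations are efficient for linear Gaussian models [5]. For nonlinear sensors, the closed forms in [1] are derived after linearization, so they evaluate a different objective.

The second group optimizes tractable substitutes, based on Fisher information [6], Laplace approximations [7], logarithmic Sobolev inequalities [8] or corrected linear models [9]; see the survey [10]. We know of no published polynomial-time algorithm with a constant-factor guarantee for the exact objective, even for range sensors and a general Gaussian process.

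**Main contributions:**

1. For log-concave processes and the sensors of Assumption 1, Algorithm 1 obtains a constant fraction of the optimal information, up to a small additive error (Theorem 1). Its running time is polynomial, and depends on the signal-to-noise ratio only through its logarithm.
2. Under the same assumptions, the exact information of every schedule can be estimated in polynomial time with the same kind of guarantee (Theorem 2).
3. For Gauss–Markov processes with range, log-range or polynomial sensors, the algorithm needs only Kalman updates. At a fixed additive error per activation, its time is $O(K^2\log K)$ (Corollary 1).

**Technical contributions:**

1. *A log-concave substitute for the posterior.* We simulate fictitious measurements, called probes. Each is a linear Gaussian measurement or a cut into two convex sets. Probes are taken more often when the real sensor is less predictable from the earlier probes. They need not resemble the real sensor.
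2. *A local criterion for a global guarantee.* We prove that any observation that predicts a sensor well must also carry information about its probe (Lemma 1). This statement concerns one sensor at a time. The chain rule and the relation between information and mean square error [20] add it up over a schedule, with no loss in the dimension or the horizon.

Several ingredients have precedents. Measuring when two posterior samples disagree is the rule of query by committee [12]. Auxiliary observations underlie the pinning lemma [13] and stochastic localization [14]. Sampling in proportion to the current predictive variance is online leverage-score sampling [15]. The final exchange argument is that of [16], as used in [1].

**Notation:** Logarithms are natural and $|\cdot|$ is the Euclidean norm. Entropy and mutual information are $\mathbb H$ and $\mathbb I$. For a random vector $F$, let $\operatorname{Var}F=\mathbb E|F-\mathbb EF|^2$ and $\operatorname{mmse}(F|W)=\mathbb E|F-\mathbb E[F|W]|^2$. For a real function, $\operatorname{osc}$ is its supremum minus its infimum, and $\operatorname{Lip}$ is its Lipschitz constant. The closed ball with center $u$ and radius $r$ is $\mathcal B(u,r)$.

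## II. Problem Formulation

**System Model.** The states $x_1,\dots,x_K\in\mathbb R^n$ are known affine functions of a random vector $x\in\mathbb R^N$ with a log-concave density $\pi$.

This includes all Gaussian processes, linear systems driven by independent Laplace or uniform disturbances, and any of these conditioned to stay in a convex region.

We call a density $\mu$ *$b$-conditioned at $x^\circ$* if

$$\sup\mu\le e^b,\qquad \mu\ge e^{-b}\text{ on }\mathcal B(x^\circ,e^{-b}),\qquad \mathbb E_\mu|x-x^\circ|^2\le e^b .$$

Every log-concave density has such a pair $(x^\circ,b)$. As is usual in log-concave sampling, the input includes one for $\pi$, and a routine that evaluates a multiple of $\pi$. Time is counted in arithmetic operations and function evaluations.

**Measurement Model.** At time $k$, each of the $m$ sensors offers at most $q$ *channels*. Channel $e$ outputs

$$y_e=h_e(x)+v_e,\qquad h_e(x)=g_e(w_e)/\sigma_e. \tag{1}$$

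Here $\sigma_e>0$ is arbitrary, and $w_e$ is an affine function of $x_k$ with at most $d$ coordinates. It lies almost surely in a convex set $\mathcal D_e$. For example, $w_e$ may be the displacement between two of many targets.

**Definition 1.** A real function $g$ on a closed convex set $\mathcal D$ is *$\Lambda$-regular* if, for all $w,w'\in\mathcal D$, the function $\varphi(t)=g((1-t)w+tw')$ on $[0,1]$ satisfies $\operatorname{Lip}\varphi\le\Lambda\operatorname{osc}\varphi<\infty$.

**Assumption 1.** The $v_e$ are standard Gaussian, independent of each other and of $x$. A bound $R\ge\operatorname{Var}h_e(x)$, valid for all $e$, is given. Each $g_e$ can be evaluated, and has one of four known types:

- **(R)** $g_e$ is $\Lambda$-regular on $\mathcal D_e$, for a given $\Lambda\ge1$;
- **(L)** $g_e(w)=\log|w|$;
- **(Q)** $g_e$ is real, and $\{g_e>t\}$ and $\{g_e\le t\}$ are convex subsets of $\mathcal D_e$ for every $t$;
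- **(B)** $g_e(w)=w/|w|$, in dimension at least two.

In types (L) and (B), $w_e\ne0$ almost surely.

**Sensor Scheduling Model.** An *activation* is a pair consisting of a sensor and a time. A schedule $S$ is a set of activations, with at most $s_k\le m$ at time $k$. It is chosen before any measurement is made. We write $y_S$ for the outputs of all its channels, and $J=\sum_ks_k$.

**Problem 1.** Find a schedule that maximizes $I(S)=\mathbb I(x_{1:K};y_S)=\mathbb I(x;y_S)$. Denote the maximum by $I^\star$.

When $x_{1:K}$ has a density, this is the same as minimizing $\mathbb H(x_{1:K}|y_S)$. The guarantee of [1] then reads $I(S)\ge I^\star/2$.

Type (L) is received signal strength in decibels, and type (B) is bearing. Type (Q) contains every monotone function of one linear functional, such as a threshold, a quantizer or a saturation. It also contains the pinhole coordinate $w^{(1)}/w^{(3)}$ on $\{w^{(3)}>0\}$, with or without pixel quantization and clipping. The next proposition describes type (R).

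**Proposition 1.** *Polynomials of degree $D$ are $D^2$-regular, and the range $|w|$ is $4$-regular, on the whole space. Every function $g$ that is real-analytic near a compact convex set $\mathcal D$ is $\Lambda$-regular on $\mathcal D$, for some $\Lambda=\Lambda(g,\mathcal D)$.*

Thus time differences of arrival, Doppler shifts and cameras of unknown orientation are covered when their arguments stay in a compact convex set free of singularities.

## III. Main Results

From now on, $c,C,C_1$ and $\rho$ are positive constants that depend only on $d$ and $\Lambda$. The values of $c$ and $C$ may change between lines, and $\rho$ is fixed in Appendix B.

Given $\varepsilon,\delta\in(0,1)$, let $\eta$ be the largest of $\frac12,\frac14,\dots$ for which

$$L=\Big\lceil\log\frac e\eta+\frac d2\log\Big(1+\frac{2R}\eta\Big)\Big\rceil\quad\text{satisfies}\quad qL\eta\le\varepsilon. \tag{2}$$

Then $L\le C\log(q(2+R)/\varepsilon)$.

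---

**Algorithm 1: Scheduling.**

Start with an empty list $S$. For $k=1,\dots,K$, repeat $s_k$ times:

1. For every unused activation $a$ at time $k$, run Algorithm 2 on $S$ followed by $a$. Average the total gain of the rounds of $a$ over $\lceil(qL/\varepsilon)^2\log(4mJ/\delta)\rceil$ fresh independent runs.
2. Append to $S$ an activation with the largest average.

Return $S$.

---

**Algorithm 2: One simulated run along a list of activations.**

Draw a hidden state $x\sim\pi$, and set $\mu=\pi$. For each channel $e$ of each activation in turn, put $f=h_e/\sqrt L$ and perform the following *round* $L$ times:

1. Draw $x',x''$ independently from $\mu$. The *gain* of the round is $\gamma=\min\{|f(x')-f(x'')|^2,1\}$.
2. Apply to $x$ the probe for the type of $e$.
3. Replace $\mu$ by the posterior of $x$ given all probes so far.

---

All draws in a probe are fresh and independent.

*Probe for types (R) and (L).* Let $U\in\mathbb R^{d'}$, with $d'\le d$, be affine coordinates of $w_e$ in the affine hull of its possible values. With probability $\gamma$, do the following. Draw $\Delta_1,\dots,\Delta_{d'}$, each the difference of two samples of $U$ under $\mu$. Reveal these vectors and

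$$U(x)+\rho\sum_j\xi_j\Delta_j, \tag{3}$$

where the $\xi_j$ are hidden standard Gaussian numbers.

*Probe for types (Q) and (B).* Draw $x_0\sim\mu$, and propose a cut $H$ as follows.

- For (Q), draw $t$ with density $|t|$ on $[-1,1]$, and let $H=\{f>f(x_0)+t\}$.
- For (B), write $f=\lambda u$, where $u=w_e/|w_e|$. Put $u_0=u(x_0)$ and $\theta=\min\{1,1/\lambda\}$. With probability $1-(\lambda\theta)^2$, propose nothing. Otherwise draw $t$ with density $|t|/\theta^2$ on $[-\theta,\theta]$, and a standard Gaussian vector $\xi$ in $u_0^\perp$. Let $H=\{\langle\xi+tu_0,w_e\rangle>0\}$.

If a cut is proposed, sample from $\mu$ until both sides of $H$ have appeared, giving up after $1/\eta$ samples. If this succeeds after $\tau$ samples, then with probability $1/\log(1+\tau)$ reveal whether $x\in H$.

The *transcript* $T$ records all draws and revealed values, except the hidden state and the numbers $\xi_j$ in (3). Given the earlier rounds, the auxiliary draws are independent of $x$. Each update therefore multiplies $\mu$ by a constant, a Gaussian likelihood or the indicator of a convex set. Hence $\mu$ stays log-concave.

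**Theorem 1.** *For the System Model and Assumption 1, the following hold.*

1. *Approximation performance. With probability at least $1-\delta$, Algorithm 1 returns a schedule with*
$$I(S)\ \ge\ c\,I^\star-\varepsilon J,$$
*where $c>0$ depends only on $d$ and $\Lambda$.*
2. *Time complexity. For fixed $d$ and $\Lambda$, it runs in time polynomial in $n$, $N$, $K$, $m$, $q$, $b$, $\log(2+R)$, $1/\varepsilon$ and $1/\delta$.*

*The property behind the guarantee.* For a round with current posterior $\mu$, let $\Gamma=\mathbb E\gamma$ be its expected gain.

**Lemma 1.** *Consider one round for a channel satisfying Assumption 1, with $x\sim\mu$ and with transcript $T_0$. Let $W$ be jointly distributed with $x$, and let the draws of the round be independent of $(x,W)$. Then*

$$\mathbb I(x;T_0)\le C_1\Gamma, \tag{4}$$

$$\Gamma\le C_1\big(\mathbb I(T_0;W)+\operatorname{mmse}(f(x)|W)+\eta\big). \tag{5}$$

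Inequality (4) says that the probe reveals little more than the gain. In (5) we will take $W$ to be the real measurements. Then the gain is paid for either by information that these measurements contain, or by their error in estimating the channel.

*Evaluating the information.* Let $G(S)$ be the expected total gain of Algorithm 2 along $S$.

**Theorem 2.** *For the System Model and Assumption 1, every schedule $S$, listed in any order, satisfies*

$$I(S)\le C\,G(S)+\varepsilon J,\qquad G(S)\le C\,\big(I(S)+\varepsilon J\big).$$

*With probability $1-\delta$, $G(S)$ can be estimated to within $\varepsilon J$ in the time of Theorem 1.*

*Approximation quality of Algorithm 1.* Taking $\varepsilon=\varepsilon_0/J$ makes the total additive error $\varepsilon_0$, at polynomial cost. The constant $c$ that our proof gives is far below $1/2$, and we have not tried to optimize it.

**Remark 1.** No factor above $1-1/e$ is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, sensors that report the signs of subsets of independent Gaussian coordinates, with little noise, encode maximum coverage [17]; compare [3].

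*Time complexity for Gauss–Markov processes.* Probes of the form (3) keep a Gaussian posterior Gaussian.

**Corollary 1.** *Suppose in addition that $x_{1:K}$ is Gaussian with block tri-diagonal inverse covariance, and that all channels have type (R) or (L). Then the guarantee of Theorem 1 is attained in time*

$$O\Big(J\,(qL/\varepsilon)^2\log(4mJ/\delta)\,\big[Kn^3+(J+m)qLn^2\big]\Big).$$

*This is $O(K^2\log K)$ when the other parameters are fixed.*

*Comparison with linearized scheduling.* The time bound of [1] for this sparsity pattern is also quadratic in $K$. Linearization, however, has no constant-factor guarantee for $I(S)$. Take independent standard Gaussian scalars $x_k$, let $s_k=1$, and offer the sensors $x_k^2+v$ and $\beta x_k+v$. Linearizing at the predicted state $0$ selects the second sensor, which yields an $O(\beta^2)$ fraction of the optimum. Replacing $x_k^2$ by $\operatorname{sign}x_k$ similarly defeats linearization at prior samples. Both examples satisfy Assumption 1.

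## IV. Conclusion

For log-concave processes in independent Gaussian measurement noise, the sensors of Assumption 1 can be scheduled in polynomial time within a constant factor of the exact optimum, up to a small additive error. The algorithm never computes or samples the posterior of the real measurements.

Two questions remain open here. The first is whether the constant can be brought near $1/2$. The second concerns sensors such as the indicator of a small disc, which Assumption 1 excludes. A failure to detect leaves a hole in the middle of the posterior, and our convex probes cannot reproduce that at a comparable cost.

## Appendix A: Proof of Proposition 1

For polynomials, the claim is A. A. Markov's inequality on $[0,1]$.

Along a line, the range is $\phi(t)=\sqrt{t^2+a^2}$ in arclength. By symmetry, consider an interval $[t_1,t_2]$ with $t_2\ge|t_1|$ and $t_2>0$. The Lipschitz constant there is $t_2/\phi(t_2)$. With $t_0=\max\{t_1,0\}$,

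$$\operatorname{osc}\phi=\frac{t_2^2-t_0^2}{\phi(t_2)+\phi(t_0)}\ge\frac{t_2(t_2-t_0)}{2\phi(t_2)}\ge\frac{t_2}{\phi(t_2)}\cdot\frac{t_2-t_1}4 .$$

For analytic functions we pass from valence to coefficient bounds, as in [25]. Enlarge $\mathcal D$ to a convex polytope in the domain of analyticity. Choose $r_0>0$ so that $g$ extends holomorphically to a neighborhood of the closed complex $r_0$-neighborhood of $\mathcal D$.

For $w\in\mathcal D$, a real unit vector $v$ and $y\in\mathbb C$, consider the set

$$\{z\in\mathbb C:\ |z|\le r_0,\ g(w+zv)=y\}.$$

These sets form a family definable in the o-minimal structure $\mathbb R_{\rm an}$. The finite members of such a family have uniformly bounded size [23], say at most $p$. So each function $z\mapsto g(w+zv)$ is constant or takes every value at most $p$ times on this disc.

Cartwright's theorem [24, Ch. 2] states that if $\psi(z)=\sum a_jz^j$ takes every value at most $p$ times in the unit disc, then

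$$\max_{|z|\le1/2}|\psi(z)|\le A_p\max_{j\le p}|a_j|.$$

Let $\kappa\ge4$, and take a segment from $w$ in direction $v$ of length $\ell\le r_0/\kappa$. We may assume that $g$ is not constant on it. Apply the theorem to $\psi(z)=g(w+\kappa\ell zv)-g(w)$. Then $\varphi(t)-\varphi(0)=\sum_{j\ge1}b_jt^j$ with $b_j=a_j\kappa^{-j}$.

Put $\beta=\max_{1\le j\le p}|b_j|$. Cauchy's estimate gives $|b_j|\le A_p\kappa^p\beta(2/\kappa)^j$, and hence $\sum_{j>p}j|b_j|\le A_p'\beta/\kappa$. The polynomial $\sum_{j=1}^pb_jt^j$ has derivative at most $p^2\beta$ on $[0,1]$. By equivalence of norms, its oscillation is at least $c_p\beta$. For $\kappa$ large in terms of $p$, we obtain $\operatorname{Lip}\varphi\le\Lambda_p\operatorname{osc}\varphi$.

Any segment of $\mathcal D$ splits into $\lceil\kappa\operatorname{diam}\mathcal D/r_0\rceil$ equal segments of this kind. Multiplying $\Lambda_p$ by that number gives $\Lambda$. ∎

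## Appendix B: Proof of Lemma 1

We may assume $\operatorname{Var}f>0$, since otherwise nothing is revealed and $\Gamma=0$.

### Types (R) and (L)

The probe commutes with affine changes of coordinates. We may thus assume that $U$ has mean zero and identity covariance, and regard $f$ as a function of $U$. The law of $U$ is log-concave, so it has the following properties [18, Section 5]:

- its density is at least $c$ on $\mathcal B(0,1/9)$;
- its one-dimensional marginals have density at most $1$;
- $\mathbb P(|U|>t\sqrt{d'})\le e^{1-t}$.

**Lemma 2.** *There are balls $\mathcal B(u_1,r)$ and $\mathcal B(u_2,r)$ inside $\mathcal B(0,1/9)$, with $r$ depending only on $\Lambda$, such that $|f(u)-f(u')|\ge c\sqrt{\operatorname{Var}f}$ whenever $u$ is in the first, $u'$ is in the second, and both values are defined.*

*Proof.* Consider type (R). Regularity is preserved by scaling and by affine substitutions. Fix a ray from the origin, and let $O(t)$ be the oscillation of $f$ on its initial segment of length $t$. For $t'<t$ within the support, regularity gives

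$$O(t)-O(t')\le(t-t')\,\Lambda O(t)/t .$$

Therefore $O(t)/t^\Lambda$ is nonincreasing.

Let $O_0$ be the oscillation of $f$ on $\mathcal B(0,1/36)$. It follows that

$$|f(u)-f(0)|\le O_0\max\{1,36|u|\}^\Lambda .$$

By the tail bound, $\operatorname{Var}f\le CO_0^2$. Also, the oscillation on $\mathcal B(0,1/9)$ is at most $2\cdot4^\Lambda O_0$.

Any two points of $\mathcal B(0,1/18)$ lie on a chord of $\mathcal B(0,1/9)$ of length at least $1/9$. So $f$ has Lipschitz constant at most $18\Lambda4^\Lambda O_0$ on $\mathcal B(0,1/18)$. Let $u_1,u_2$ maximize and minimize $f$ on $\mathcal B(0,1/36)$, and take $r=1/(72\Lambda4^\Lambda)$. Values on the two balls then differ by at least $O_0/2$.

For type (L), it suffices to treat $f=\log Q$, where $Q=|w_e|^2/\mathbb E|w_e|^2$ is a nonnegative quadratic in $U$. For every quadratic $P$, the properties above and equivalence of norms give

$$\sup_{\mathcal B(0,1/9)}|P|+(\mathbb EP^4)^{1/4}\le C\,\mathbb E|P|. \tag{6}$$

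By the case already proved, the values of $Q$ on two balls differ by at least $c\sqrt{\operatorname{Var}Q}$. Since $Q\le C$ there by (6), the values of $\log Q$ also differ by at least $c\sqrt{\operatorname{Var}Q}$.

It remains to show that $\operatorname{Var}\log Q\le C\operatorname{Var}Q$. The Carbery–Wright inequality [22] gives $\mathbb P(Q\le t)\le C\sqrt t$. Together with $\mathbb EQ=1$, this yields $\mathbb E\log^4Q\le C$. Split at $Q=1/2$, and use the Cauchy–Schwarz and Markov inequalities:

$$\mathbb E\log^2Q\le4\operatorname{Var}Q+(\mathbb E\log^4Q)^{1/2}\big(16\,\mathbb E(Q-1)^4\big)^{1/2}\le C\operatorname{Var}Q .$$

The last step is (6) for $P=Q-1$. ∎

Let $\Delta$ be the matrix with columns $\Delta_j$, let $\widetilde U$ be the vector (3), and put $Z=(\Delta,\widetilde U)$. The probe is executed with probability $\Gamma$, independently of $(x,W)$. Hence

$$\mathbb I(x;T_0)=\Gamma\,\mathbb I(x;Z),\qquad \mathbb I(T_0;W)=\Gamma\,\mathbb I(Z;W).$$

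*Proof of (4).* Gaussian laws maximize entropy for a given covariance, so

$$\mathbb I(x;Z)\le\tfrac12\mathbb E\log\det(\mathrm{Id}+\rho^2\Delta\Delta^\top)-\mathbb E\log|\det(\rho\Delta)|.$$

The first term is at most $C$. For the second, $|\det\Delta|$ is the product of the distances from each $\Delta_j$ to the span of its predecessors. Each distance is at least the absolute component of $\Delta_j$ along a unit normal to that span. Given the predecessors, this component has density at most $1$. So the expected negative logarithm of each distance is at most $2$, and $\mathbb I(x;Z)\le C$.

*Proof of (5).* Let $\beta\ge c\sqrt{\operatorname{Var}f}$ be the separation in Lemma 2. Let $p_0>0$ be a constant lower bound on both probabilities $\mathbb P(U\in\mathcal B(u_i,r/4))$. Since $\mathbb E|\widetilde U-U|^2\le2d^2\rho^2$, we can fix $\rho$ so that $\mathbb P(|\widetilde U-U|>r/4)\le p_0/4$ for both types.

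If $\operatorname{mmse}(f|W)\ge p_0\beta^2/16$, then (5) follows from $\Gamma\le2\operatorname{Var}f$. Otherwise $\hat f=\mathbb E[f|W]$ satisfies $\mathbb P(|f-\hat f|\ge\beta/2)\le p_0/4$.

Define the events

$$F_i=\{\widetilde U\in\mathcal B(u_i,r/2)\},\qquad E=\{\operatorname{dist}(\hat f,f(\mathcal B(u_1,r)))<\beta/2\}.$$

The $F_i$ are disjoint, and each has probability at least $3p_0/4$. So $(F_1\setminus E)\cup(F_2\cap E)$ has probability at least $3p_0/4$ under the product of the laws of $Z$ and $W$.

Under the joint law, this event forces $|\widetilde U-U|>r/4$ or $|f-\hat f|\ge\beta/2$. Its probability is therefore at most $p_0/2$. Pinsker's inequality gives $\mathbb I(Z;W)\ge p_0^2/8$, which proves (5).

### Types (Q) and (B)

Given $x_0$, let $P_{x_0}(z,z')$ be the probability that a cut is proposed and separates the states $z$ and $z'$. Put $D(z)=\min\{|f(z)-f(x_0)|,1\}$ and $D^*=\max\{D(z),D(z')\}$.

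**Lemma 3.** *We have*

$$P_{x_0}(z,z')\le C\min\{(D^*)^2,\ D^*|f(z)-f(z')|\}. \tag{7}$$

*If $f(z),f(z')$ is a farthest pair among $f(x_0),f(z),f(z')$, then also*

$$P_{x_0}(z,z')\ge c\min\{|f(z)-f(z')|^2,1\}. \tag{8}$$

*Proof.* For type (Q), the separating values of $t$ are those in $[-1,1]$ between $f(z)-f(x_0)$ and $f(z')-f(x_0)$. They satisfy $|t|\le D^*$, and form an interval of length at most $|f(z)-f(z')|$. This gives (7). For a farthest pair, $f(x_0)$ lies between the other two values. The interval then extends from $0$ for a length at least $\min\{|f(z)-f(z')|/2,1\}$ in some direction. This gives (8).

For type (B), write $u,u'$ for the bearings of $z,z'$, and put $\nu=\xi+tu_0$. The proposal has weight $\lambda^2|t|\,dt$ on $[-\theta,\theta]$, times the law of $\xi$.

If $\nu$ separates $u$ from $u'$, then

$$|t|=|\langle\nu,u_0\rangle|\le|\nu|\max\{|u-u_0|,|u'-u_0|\}.$$

Since also $\lambda|t|\le1$, we get

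$$\lambda|t|\le(1+|\nu|)D^*\le(2+|\xi|)D^*. \tag{9}$$

Integrating $\lambda^2|t|$ over this range proves the first bound in (7).

On $|t|\le1$, Lebesgue measure in $t$ times the law of $\xi$ is at most $C$ times the standard Gaussian law of $\nu$. Under that law, the separation probability is the angle between $u$ and $u'$ divided by $\pi$, and separation is independent of $|\nu|$. By (9), $P_{x_0}(z,z')\le C\lambda D^*|u-u'|$. This is the second bound.

For (8), let $\alpha>0$ be the angle between $u$ and $u'$. Let $\beta\ge\beta'$ be their angles from $u_0$, after relabeling if needed. For a farthest pair, $\alpha/2\le\beta\le\alpha$. Also $\beta'\le2\pi/3$, because a spherical triangle has perimeter at most $2\pi$. Write

$$u=u_0\cos\beta+a\sin\beta,\qquad u'=u_0\cos\beta'+a'\sin\beta',$$

with unit vectors $a,a'\perp u_0$. If either sine vanishes, choose $a'=-a$. Otherwise,

$$\langle a,a'\rangle=\frac{\cos\alpha-\cos\beta\cos\beta'}{\sin\beta\sin\beta'}\le\cot\beta\tan\frac{\beta'}2\le\frac12 .$$

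Hence $\langle\xi,a\rangle\ge2$ and $\langle\xi,a'\rangle\le-2$ hold together with probability at least $c$. On this event, take any $t\in(-\min\{\theta,\beta\},0)$. Then

$$\langle\nu,u\rangle\ge t\cos\beta+2\sin\beta>0,\qquad \langle\nu,u'\rangle\le t\cos\beta'-2\sin\beta'\le0 .$$

The first inequality uses $2\sin\beta>\beta$ when $\beta<\pi/2$. The second uses $2\sin\beta'\ge\sqrt3$ when $\beta'>\pi/2$. In the remaining cases, the two terms have the same sign.

It follows that $P_{x_0}(z,z')\ge c\lambda^2\min\{\theta,\beta\}^2\ge c\min\{1,\lambda^2\alpha^2\}$, which gives (8). ∎

Let $\omega$ be the sub-probability law of the proposed cut, averaged over $x_0$. Put $p_H=\min\{\mu(H),1-\mu(H)\}$.

Let $\tilde x$ be an independent copy of $x$. Then $x_0,x,\tilde x$ are exchangeable and $\mathbb ED(x)^2=\Gamma$. Apply (7), and apply (8) to a farthest one of the three pairs. This gives

$$c\,\Gamma\le\mathbb EP_{x_0}(x,\tilde x)=\int2p_H(1-p_H)\,d\omega\le C\,\Gamma. \tag{10}$$

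Now let $x^W$ be a conditionally independent copy of $x$ given $W$. Then $\mathbb E|f(x)-f(x^W)|^2=2\operatorname{mmse}(f|W)$. By (7) and Cauchy–Schwarz,

$$\mathbb EP_{x_0}(x,x^W)\le C\sqrt{\Gamma\operatorname{mmse}(f|W)} .$$

A fixed cut $H$ separates $x$ from $x^W$ with probability $2p_H(1-p_H)-2V_H$, where $V_H=\operatorname{Var}\mathbb P(x\in H|W)$. Subtracting from (10) gives

$$\int V_H\,d\omega\ \ge\ c\,\Gamma-C\sqrt{\Gamma\operatorname{mmse}(f|W)} . \tag{11}$$

Let $r_H$ be the probability that the side of a proposed cut $H$ is revealed. It vanishes if $p_H=0$. Otherwise, with $p=p_H\le1/2$, we claim that

$$r_H\le\frac3{\log(1/p)},\qquad\text{and}\qquad r_H\ge\frac1{5\log(1/p)}\ \text{ if }p\ge2\eta. \tag{12}$$

For the upper bound, $\mathbb P(\tau\le p^{-1/2})\le\sqrt p$, so $r_H\le\sqrt p+2/\log(1/p)$. For the lower bound, put $\tau_0=1+\lceil1/p\rceil\le1/\eta$. Then $\mathbb P(\tau\le\tau_0)\ge1-1/e$ and $1+\tau_0\le p^{-3}$.

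*Proof of (4).* The entropy of the side is at most $p_H\log(e/p_H)$. By (12) and (10),

$$\mathbb I(x;T_0)\le\int r_H\,p_H\log(e/p_H)\,d\omega\le C\int p_H\,d\omega\le C\,\Gamma .$$

*Proof of (5).* For $p\le1/2$ and $p'\in[0,1]$, the binary relative entropy satisfies [21]

$$\mathrm{KL}(p'\|p)\ge\frac{\log((1-p)/p)}{1-2p}(p'-p)^2\ge(p'-p)^2\log\frac1p ,$$

where the fraction equals $2$ at $p=1/2$. Thus $\mathbb I(\mathbf 1_H(x);W)\ge V_H\log(1/p_H)$. Since $V_H\le p_H$, (12) gives

$$\mathbb I(T_0;W)=\int r_H\,\mathbb I(\mathbf 1_H(x);W)\,d\omega\ge\frac15\Big(\int V_H\,d\omega-2\eta\Big).$$

Insert (11) and apply the arithmetic–geometric mean inequality to obtain (5). ∎

## Appendix C: Proof of Theorem 2

For the analysis, generate the real measurements and the transcript from the same state $x$, with independent randomness. The noises $v_e$ are then independent of $x$ and of the transcript. So for any transcript $T$ and any set $A$ of channels,

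$$\mathbb I(x;y_A|T)=\mathbb H(y_A|T)-\sum_{e\in A}\mathbb H(v_e).$$

This quantity is subadditive in $A$, and does not increase when $T$ is extended.

**Lemma 4.** *Suppose $T$ includes the $L$ rounds of channel $e$, and let $G_e$ be their expected total gain. Then $\mathbb I(x;y_e|T)\le2G_e+L\eta$.*

*Proof.* Let $\tilde x$ be a conditionally independent copy of $x$ given $T$, and put $F=h_e(x)-h_e(\tilde x)$. Then $\mathbb E|F|^2\le2R$, and

$$\mathbb H(y_e|T)=\mathbb H(F+v_e|T,\tilde x)\le\mathbb H(F+v_e).$$

Hence $\mathbb I(x;y_e|T)\le\mathbb I(F;F+v_e)$.

Let $p=\mathbb P(|F|^2>L)$. Reveal whether this event occurs, and use the Gaussian capacity bound in each case:

$$\mathbb I(F;F+v_e)\le\tfrac12\mathbb E\big[|F|^2;|F|^2\le L\big]+p\Big[\log\frac ep+\frac d2\log\Big(1+\frac{2R}p\Big)\Big].$$

The last term increases with $p$, while its bracket decreases. By (2), it is at most $L\max\{p,\eta\}$. Therefore

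$$\mathbb I(x;y_e|T)\le L\,\mathbb E\min\{|F|^2/L,1\}+L\eta. \tag{13}$$

The Gaussian kernel is positive definite. So, with $f=h_e/\sqrt L$, the functional

$$\mu\mapsto\iint\big(1-e^{-|f(z)-f(z')|^2}\big)\,d\mu(z)\,d\mu(z')$$

is concave. The posteriors form a martingale, so its expectation does not increase as the transcript grows.

Moreover, $\frac12\min\{t,1\}\le1-e^{-t}\le\min\{t,1\}$ for $t\ge0$. Each of the $L$ rounds thus has expected gain at least $\frac12\mathbb E\min\{|F|^2/L,1\}$. Substitute this into (13). ∎

Let $T$ be the full transcript along $S$, and let $T_\ell$ be its $\ell$-th round.

*Upper bound on $I(S)$.* The chain rule and (4) give

$$\mathbb I(x;T)\le C_1G(S). \tag{14}$$

There are at most $qJ$ channels. By Lemma 4 and (2),

$$I(S)\le\mathbb I(x;T)+\sum_e\mathbb I(x;y_e|T)\le(C_1+2)G(S)+\varepsilon J .$$

*Upper bound on $G(S)$.* Apply (5) to each round, conditionally on the earlier rounds, with $W=y_S$. Conditioning on those rounds can only reduce the average mean square error. Each channel has $L$ rounds, with $f=h_e/\sqrt L$. Summing gives

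$$G(S)\le C_1\Big(\sum_\ell\mathbb I(T_\ell;y_S|T_{<\ell})+\sum_e\operatorname{mmse}(h_e(x)|y_S)+qJL\eta\Big).$$

The first sum equals $\mathbb I(T;y_S)$. It is at most $I(S)$, because $T$ and $y_S$ are independent given $x$.

For the second sum, stack the $h_e(x)$ into a vector $h$ and the noises into $v$. By [20],

$$I(S)=\tfrac12\int_0^1\operatorname{mmse}\big(h\,\big|\,\sqrt t\,h+v\big)\,dt\ \ge\ \tfrac12\operatorname{mmse}(h|y_S),$$

since the integrand is nonincreasing. Hence

$$G(S)\le C_1\big(3I(S)+\varepsilon J\big). \tag{15}$$

Finally, the total gain of a run lies in $[0,qJL]$. Hoeffding's inequality gives the estimation claim, with the runs implemented as in Appendix D. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

*Proof of Part 1 of Theorem 1.* First suppose that all samples are exact. Let $a_1,\dots,a_J$ be the chosen activations. Let $G_j(a)$ be the expected gain of the rounds of $a$ when it follows $a_1,\dots,a_{j-1}$. Then $G(S)=\sum_jG_j(a_j)$.

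The algorithm computes at most $mJ$ averages of fresh variables in $[0,qL]$. By Hoeffding's inequality, all are within $\varepsilon$ of their means with probability at least $1-\delta/2$. Fix such an outcome. Then every $a$ available at step $j$ satisfies

$$G_j(a)\le G_j(a_j)+2\varepsilon .$$

Let $T$ be a fresh transcript along this fixed list, and let $T^{j}$ be its part before $a_j$. Extend $T^{j}$ instead by fresh rounds $T^a$ for an available activation $a$. By (4), Lemma 4 and (2),

$$\begin{aligned}\mathbb I(x;y_a|T)&\le\mathbb I(x;y_a|T^{j})\\&\le\mathbb I(x;T^a|T^{j})+\mathbb I(x;y_a|T^{j},T^a)\\&\le(C_1+2)\big(G_j(a_j)+2\varepsilon\big)+\varepsilon .\end{aligned} \tag{16}$$

Let $S^\star$ be optimal. Assign the elements of $S^\star\setminus S$ to distinct steps that belong to the same measurement time. This is possible because the algorithm takes $s_k$ steps at time $k$. Each element was available at its assigned step. By (14) and (16),

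$$\begin{aligned}I^\star&\le I(S)+\mathbb I(x;T)+\sum_{a\in S^\star\setminus S}\mathbb I(x;y_a|T)\\&\le I(S)+(2C_1+2)G(S)+(2C_1+5)\varepsilon J .\end{aligned}$$

Now (15) gives $I^\star\le C(I(S)+\varepsilon J)$, which is the claim with $c=1/C$. The next paragraph shows that approximate sampling adds at most $\delta/2$ to the failure probability.

*Proof of Part 2 of Theorem 1.* The number of samples and other operations is bounded by a polynomial $P$ in the stated parameters. We use polynomial-time log-concave sampling [18], [19] in the following form. Given a routine that evaluates a multiple of a log-concave density on $\mathbb R^N$, and a point at which the density is $b'$-conditioned, one can sample it within total variation $\zeta$ in time polynomial in $N$, $b'$ and $1/\zeta$.

A multiple of each posterior $\mu$ is an explicit product, so it can be evaluated. We use the simulated hidden state $x$ as the starting point, and verify the conditioning in the exact execution.

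By (14), $\mathbb E\,\mathrm{KL}(\mu\|\pi)\le C_1qJL$. By Markov's inequality, with probability at least $1-3\zeta$,

$$\mathrm{KL}(\mu\|\pi)\le C_1qJL/\zeta,\qquad \mathbb E_{z\sim\mu}|z-x^\circ|^2\le e^b/\zeta,\qquad |x-x^\circ|^2\le e^b/\zeta .$$

A log-concave density satisfies $\log\sup\mu\le N-\mathbb H(\mu)$ [26]. Also $-\mathbb H(\mu)\le b+\mathrm{KL}(\mu\|\pi)$. So $\log\sup\mu$ is bounded by a polynomial in the parameters and $1/\zeta$.

Let $\mathcal A$ be the ball of squared radius $e^b/\zeta$ about $x^\circ$, and define the convex set

$$\mathcal C=\mathcal A\cap\{\mu\ge\zeta/\operatorname{vol}\mathcal A\}.$$

Then $\mu(\mathcal A\setminus\mathcal C)\le\zeta$. The points of $\mathcal C$ within $e^{-b'}$ of its boundary have volume at most $e^{-b'}\operatorname{area}(\partial\mathcal A)$. Their $\mu$-probability is therefore at most $\zeta$ for a polynomially bounded $b'$.

Given the transcript, $x$ has law $\mu$. Consequently, with probability at least $1-5\zeta$, the density $\mu$ is $b'$-conditioned at $x$ for a polynomially bounded $b'$.

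Take $\zeta=\delta/(12P)$. The exact and approximate executions can then be coupled to agree with probability at least $1-\delta/2$. If a sampler call exceeds its polynomial time bound, stop and return an arbitrary schedule. ∎

*Proof of Corollary 1.* The process is Markov, and block Cholesky factorization gives a state-space representation in time $O(Kn^3)$. The rounds occur in time order, and a round at time $k$ uses only the current posterior of $x_k$.

Given $\Delta$, the probe (3) is a linear Gaussian measurement of dimension at most $d$. A Kalman filter therefore implements Algorithm 2 exactly, with $O(n^3)$ operations per time step and $O(n^2)$ per round.

At each of the $J$ selection steps, one simulated prefix can be shared by all $m$ candidates. The runs for any fixed candidate remain independent, so the union bound in Part 1 is unaffected. A prefix with all its extensions costs $O(Kn^3+(J+m)qLn^2)$. Multiplying by the numbers of runs and steps gives the bound. ∎
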